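\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\op}[1]{\Vert #1\Vert_{\infty}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal regret for multitask learning with trace norm regularization,
and a matrix Freedman inequality without the logarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maurer and Pontil proved a dimension free excess risk bound for trace norm
regularization which stays finite as the number of tasks grows. Their proof
needs independent data, and the known online bounds diverge in this limit. We
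prove a regret bound of the same form for every sequence of tasks, inputs and
convex Lipschitz losses, with the optimal leading constant and the optimal rate
in the number of tasks. For inputs from a finite pool, as in online matrix
completion, we obtain a sharper bound. It rests on a new inequality for
martingales with increments from a fixed family of low rank matrices. The factor
$\sqrt{\ln d}$ of the matrix Freedman inequality is replaced by the sharp
constant of random matrix theory, even though the variance pattern is chosen
adaptively.
\end{abstract}

\section{Introduction}

Multitask learning rests on the hope that many small samples can do the work of
a large one. For trace norm regularization Maurer and Pontil \cite{MP} made this
precise. With $T$ tasks and $n$ independent examples per task, the excess risk
is at most of order $(\op{\hat C}/n)^{1/2}+(\ln(nT)/(nT))^{1/2}$, where $\hat C$
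is the pooled empirical covariance. The input dimension $d$ does not occur, and
the second term, which pays for finding out what the tasks share, vanishes as
$T\to\infty$. They observed that the bound of \cite{KST}, which comes from the
methods of online learning, has a factor $\sqrt{\ln\min\{T,d\}}$ in its leading
term and so has no such limit.

We ask whether independence is responsible for this difference. Tasks are often
users who arrive in an arbitrary order, and what they are shown depends on
earlier responses. The independent sum at the center of the analysis then
becomes a matrix martingale. For martingales the logarithm of the dimension can
be necessary even when the increments are tiny and of low rank (Example 1
below). We show that the multitask bound nevertheless survives, and we give a
general condition under which an adaptive process cannot produce the
logarithmic factor.

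There are $N=nT$ rounds. In round $s$ the learner receives a task index
$t_s\in\{1,\dots,T\}$ and an input $x_s$ in the unit ball of a Hilbert space
$H$. It predicts $\hat y_s\in\R$ and is then shown a convex $L$-Lipschitz loss
$\ell_s:\R\to\R$. Each task occurs $n$ times, and otherwise the sequence is
arbitrary. A family of linear predictors $w_1,\dots,w_T$ is identified with the
map $W:H\to\R^T$ which has these rows, and $\nm{W}_1$ is its trace norm. With
the normalization of \cite{MP} the average regret is
\[
\Reg=\sup_{\nm{W}_1\le B\sqrt T}\ \frac1{nT}\sum_{s=1}^{N}
\big(\E\,\ell_s(\hat y_s)-\ell_s(\ip{w_{t_s}}{x_s})\big),
\]
where the expectation refers only to the learner's coin flips. Write $Q_x=xx^*$
and
\[
\hat C_t=\frac1n\sum_{s:t_s=t}Q_{x_s},\qquad \hat C=\frac1T\sum_t\hat C_t .
\]
The letter $c$ denotes absolute constants, not always the same.

\begin{theorem}
\label{main}
(i) There is a learner, given only $n,T,B$ and $L$, such that for every sequence
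\[
\Reg\le LB\left(\sqrt{\frac{\op{\hat C}}{n}}+c\sqrt{\frac{\ln(2nT)}{nT}}\right).
\]
With $\ln^2(2nT)$ in place of $\ln(2nT)$ this is achieved in polynomial time.

(ii) Suppose that the inputs belong to a known set of $m$ vectors and that
$\max_t\op{\hat C_t}\le\kappa$ for a known $\kappa$. For $0<\epsilon\le1$ there
is a learner, running in time polynomial in $m,n,T$, such that for every such
sequence
\[
\Reg\le(1+\epsilon)LB\left(\sqrt{\frac{\op{\hat C}}{n}}+\frac1{\sqrt{nT}}\right)
+cLB\,\frac{\ln^3(2mnT)}{\epsilon^3}\sqrt{\frac{\kappa}{nT}} .
\]
\end{theorem}

\noindent Remarks:
\begin{enumerate}
\item \label{optimal}The leading term of (i) is exact. For \emph{every} sequence
of tasks and inputs, even one announced in advance, and for every learner, there
are losses with
\[
\Reg\ge LB\left(\sqrt{\op{\hat C}/n}-\sqrt{2/(nT)}\right).
\]
In the limit of many tasks it therefore costs nothing not to know the future
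inputs. The second term of (i) has the optimal worst case order whenever
$\ln T\le n\le T^{c}$.

\item Replacing each prediction by its expectation gives deterministic learners
with the same bounds, at the expense of running time. For these the sequence may
be chosen by an adversary who sees all earlier predictions.

\item For independent examples, averaging the prediction rules used for each
task turns (i) into a bound on the expected excess risk. Its leading constant is
$LB$, against $2LB$ in \cite{MP}. Our losses are convex, while theirs are
bounded.

\item Part (ii) covers online matrix completion. Suppose that distinct entries
of a $T\times d$ matrix are requested, at most $n$ in a row and at most $n'$ in
a column. Pad the sequence with zero inputs and take $\kappa=1/n$. The total
regret against matrices of trace norm at most $\rho$ is then at most
\[
L\rho\big((1+\epsilon)(\sqrt n+\sqrt{n'})+c\,\epsilon^{-3}\ln^3(2dT)\big).
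\]
The best previous bound of this type which we know has order
$L\rho\sqrt{(n+n')\ln(d+T)}$ \cite{FRS}.

\item The proof of the first bound uses only $\sum_{s:t_s=t}\nm{x_s}^2\le n$.
Known unequal sample sizes are therefore handled by rescaling the inputs, which
leads to the weighted trace norm of \cite{MP}.

\item The learners are improper and the constants are large. Running time counts
inner products, arithmetic operations and spectral decompositions of matrices of
polynomial size. We do not know whether the first bound of (i) can be attained
in polynomial time, nor the best power of the logarithm in (ii).
\end{enumerate}

Part (i) follows from a martingale counterpart of the operator inequality in
\cite{MP} (Theorem \ref{rows}). Part (ii) follows from our second main result,
which is not specific to learning. Let $Z_1,\dots,Z_N$ be martingale differences
whose values are linear maps between two Hilbert spaces. Write $\E_{s-1}$ for
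the expectation given the past, and define the random variables
\[
\sigma_1^2=\Big\Vert\sum_s\E_{s-1}Z_s^*Z_s\Big\Vert_\infty,\qquad
\sigma_2^2=\Big\Vert\sum_s\E_{s-1}Z_sZ_s^*\Big\Vert_\infty .
\]
Let $\sigma_*>0$ be a number such that, almost surely,
\begin{equation}
\max_s\op{Z_s}\le\sigma_*\quad\text{and}\quad
\sup_{\nm u=\nm v=1}\sum_s\E_{s-1}\ip{Z_su}{v}^2\le\sigma_*^2 .
\label{weak}
\end{equation}

\begin{theorem}
\label{freedman}
Suppose that each $Z_s$ is a scalar multiple of one of $m$ fixed maps of rank at
most $r$, and that (\ref{weak}) holds. For $0<\epsilon,\delta\le1$, with
probability at least $1-\delta$,
\[
\Big\Vert\sum_sZ_s\Big\Vert_\infty\le(1+\epsilon)(\sigma_1+\sigma_2)
+\frac{c\,\sigma_*}{\epsilon^{3}}\Big(r+\ln\frac{2mN}{\delta}\Big)^3 .
\]
\end{theorem}

The leading term $\sigma_1+\sigma_2$ is attained asymptotically by a large
matrix of independent signs. As an illustration, let an adversary build a graph
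of maximal degree $D$ on $d$ vertices, one edge at a time. Each new edge gets a
random sign, which the adversary sees before choosing the next edge. The matrix
Freedman inequality bounds the norm of the signed adjacency matrix by
$c\sqrt{D\ln d}$ when $D\ge\ln d$. Theorem \ref{freedman} gives
$(2+o(1))\sqrt D$ for every strategy, as soon as $D/\ln^6d\to\infty$. Examples 1
and 2 show that the fixed family cannot be dispensed with, and that the exponent
$3$ cannot be lowered to the value $1/2$ which is valid for independent entries.

\section{Earlier work}

Online multitask learning with Schatten norms was studied by Cavallanti,
Cesa-Bianchi and Gentile \cite{CCG} and by Kakade, Shalev-Shwartz and Tewari
\cite{KST}. Hazan, Kale and Shalev-Shwartz \cite{HKS} treat online matrix
completion with bounded entries. The result closest to Theorem \ref{main} is due
to Foster, Rakhlin and Sridharan \cite{FRS}. In our notation their regret has
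order
\[
LB\sqrt{\max\{\op{\hat C},1/T\}\,\ln(d+T)/n},
\]
which diverges as $T\to\infty$ for fixed $n$ and $\op{\hat C}$. If the entire
set of requests is known in advance, then the regret is governed by an ordinary
Rademacher average \cite{CS}. Part (ii) assumes much less, since the learner does
not know which task will meet which input. Our conversion of supermartingales
into learners is the one of \cite{RS,FRS}, with randomized rounding as in
\cite{CS}. The new part is the construction of the supermartingales.

The matrix Freedman inequality is due to Oliveira \cite{Oliveira} and Tropp
\cite{Tropp11}. For independent summands its logarithm is often unnecessary.
Bandeira and van Handel \cite{BvH} proved a bound of the form in Theorem
\ref{freedman}, with exponent $1/2$, for independent Gaussian entries. See
\cite{Meller} for recent two-sided estimates for independent entries, and
\cite{BBvH,BrvH} for general Gaussian matrices and independent sums. Tropp
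\cite{Tropp26} has recently compared a matrix martingale with one Gaussian matrix
fixed in advance. In our problems the variance pattern is itself adaptive. In
the graph example any edge may be chosen, and a Gaussian matrix whose covariance
dominates all possible patterns has norm of order at least $\sqrt d$, whatever
$D$ may be.

Several known ideas enter the proofs. Theorem \ref{rows} averages over the
strength of a rank one perturbation, in the spirit of spectral averaging
\cite{SW}. Theorem \ref{barrier} uses resolvent barriers as in \cite{BSS}, a
compensation which makes the resolvent nearly a martingale as in \cite{vSW}, and
the dyadic argument of Rademacher and Menshov. To our knowledge the chain of
reflected barriers which removes the dimension is new.

\section{Notation and Tools}

We write $\op\cdot$ for the operator norm, $\nm\cdot_2$ for the Hilbert-Schmidt
norm and $\preceq$ for the semidefinite order. The dilation of a map $Z$ is the
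self-adjoint operator
$\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$.

We use some standard facts on self-adjoint matrices \cite{Bhatia}. Inversion
reverses the order of positive matrices. The function $\tr e^Y$ is monotone and
convex in $Y$, and its first two derivatives in the direction $Z$ are
\begin{equation}
\tr(Ze^Y)\quad\text{and}\quad\int_0^1\nm{e^{uY/2}Ze^{(1-u)Y/2}}_2^2\,du .
\label{deriv}
\end{equation}
The Golden-Thompson inequality is $\tr e^{Y+Y'}\le\tr(e^Ye^{Y'})$. For a
Lipschitz function $\psi$, expansion in the two eigenbases gives
\begin{equation}
\nm{\psi(Y)-\psi(Y')}_2\le\mathrm{Lip}(\psi)\nm{Y-Y'}_2 .
\label{lip}
\end{equation}

\begin{theorem}[Tropp \cite{Tropp11}]
\label{tropp}
Let $X_s$ be self-adjoint martingale differences on $\R^d$ with $\op{X_s}\le1$.
Then $\tr\exp\sum_{i\le s}(X_i-\E_{i-1}X_i^2)$ is a supermartingale. Hence,
except with probability $de^{-q}$,
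\[
\sum_{i\le s}X_i\preceq\sum_{i\le s}\E_{i-1}X_i^2+qI\quad\text{for all }s.
\]
\end{theorem}

\begin{lemma}
\label{vector}
Let $y_s$ be martingale differences in $\R^d$ with $\nm{y_s}\le\sqrt{v/q}$.
Except with probability $(d+1)e^{-q}$ we have
$\nm{\sum_{i\le s}y_i}\le2\sqrt{vq}$ for all $s$ such that
$\sum_{i\le s}\E_{i-1}\nm{y_i}^2\le v$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{tropp} to the dilations of $\sqrt{q/v}\,y_s$.
\end{proof}

\textbf{Certificates.} The exceptional event of each upper bound in this paper
is a union of events $\{\max_sU_s\ge1\}$, where $U$ is an explicit nonnegative
supermartingale. By Ville's inequality its probability is at most the sum
$\delta$ of the initial values. Stop each of these processes when it reaches
$1$, and add them. The result is a nonnegative supermartingale which starts at
$\delta$ and ends at a value of at least $1$ on the exceptional event. We call it
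the certificate of the bound.

\section{Martingales of random operators}

We first treat a matrix whose rows are built up in an adaptive order from
arbitrary vectors. Theorem \ref{tropp} would charge every step according to the
length of the longest row, which costs a logarithm. The next lemma instead
charges a row $z$ to a second potential, in which this row has a larger weight.

\begin{lemma}
\label{boost}
Let $Y$ be self-adjoint, $\beta>0$, $P\succeq Q_z/2$ and $Y'=Y+P/\beta$. For a
vector $x$ put
\[
f=\ip{e^Yx}{x},\qquad f'=\ip{e^{Y'}x}{x},\qquad\phi'=\nm x^2\tr(Pe^{Y'}).
\]
Then (i) $\beta f'\le2\beta f+2\phi'$, and (ii) the second derivative of
$\tr e^Y$ in the direction $zx^*+xz^*$ is at most $24\beta f+32\phi'$.
\end{lemma}

\begin{proof}
By homogeneity let $\nm x=1$. Golden-Thompson and monotonicity give
$\tr(e^{Y'/2}e^{Y/2})\ge\tr e^Y$. Together with convexity this yields
\begin{equation}
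\nm{e^{Y'/2}-e^{Y/2}}_2^2\le\tr e^{Y'}-\tr e^Y\le\phi'/\beta .
\label{hs}
\end{equation}
Hence $\sqrt{f'}\le\sqrt f+\sqrt{\phi'/\beta}$, which implies (i).

Let $(\lambda_i,w_i)$ be the eigenpairs of $Y$, put $v=z/\sqrt2$ and define
\[
k(\lambda)=\sum_i\ip v{w_i}^2\int_0^1e^{u\lambda_i+(1-u)\lambda}\,du .
\]
By (\ref{deriv}) the second derivative is at most
$8\sum_j\ip x{w_j}^2k(\lambda_j)$. We show that
\begin{equation}
k(\lambda)\le3\beta e^\lambda+\phi'\quad\text{whenever }\beta e^\lambda\ge\phi'.
\label{kbound}
\end{equation}
As $k$ is increasing, this gives $k(\lambda)\le3\beta e^\lambda+4\phi'$ for all
$\lambda$, and (ii) follows.

The terms with $\lambda_i>\lambda$ contribute at most
$\ip{e^Yv}{v}\le\tr(Pe^Y)\le\phi'$, where the last step is convexity. Let $w$ be
a unit vector in the span of the remaining $w_i$, so that $(Y-\lambda)_+w=0$.
The function $y\mapsto(2\ln y-\lambda)_+$ has Lipschitz constant
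$2e^{-\lambda/2}$. By (\ref{lip}) and (\ref{hs}),
\[
\ip{(Y'-\lambda)w}{w}\le\nm{(Y'-\lambda)_+-(Y-\lambda)_+}_2
\le2e^{-\lambda/2}\sqrt{\phi'/\beta}\le2 .
\]
Thus $\ip vw^2\le\beta\ip{(2+\lambda-Y)w}{w}$ for all $w$ in this span. Choosing
$w$ with coordinates $\ip v{w_i}/(2+\lambda-\lambda_i)$ we obtain
\[
\sum_{\lambda_i\le\lambda}\frac{\ip v{w_i}^2}{2+\lambda-\lambda_i}\le\beta .
\]
Since $\int_0^1e^{-uy}du\le\min\{1,1/y\}\le3/(2+y)$ for $y\ge0$, these terms
contribute at most $3\beta e^\lambda$. This proves (\ref{kbound}).
\end{proof}

\begin{theorem}
\label{rows}
For $s\le N$ let $t_s\in\{1,\dots,T\}$ and $x_s\in H$ be predictable, with
$\sum_{s:t_s=t}\nm{x_s}^2\le n$ for every $t$, and let $\xi_s\in[-1,1]$ be
martingale differences. Put $M=\sum_s\xi_se_{t_s}x_s^*$ and $V=\sum_sQ_{x_s}$,
where $e_1,\dots,e_T$ is the standard basis of $\R^T$.

(i) If $H=\R^d$ and $0<\theta\le1/(cn)$, then
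\[
\E\tr\exp\big(\theta M^*M-(\theta+cn\theta^2)V\big)\le d .
\]

(ii) For any $H$, with probability at least $1-\delta$,
\[
\op M\le\sqrt{\op V}+c\sqrt{n\ln(2N/\delta)} .
\]
\end{theorem}

\begin{proof}
Set $a=2000$ and $\mu=1/(32an)$. Let $\theta\le\mu$ and $\nu=a\theta^2/\mu$. For
$0\le\omega\le16n$ and $k=0,1,2,\dots$ define
\[
g(\omega)=\mu-a\mu^2\omega\in[\mu/2,\mu],\qquad
b_k(\omega)=\theta+(1-2^{-k})g(\omega).
\]
Let $\pi$ be the probability distribution with $\pi_k=(\theta/\mu)^28^{-k}$ for
$k\ge1$. Then $\pi_0\ge1/2$, and $\pi_kb_k^2\le4\theta^28^{-k}$ for all $k\ge0$.

After $s$ rounds let $z_t$ be the current $t$-th row of $M$, let
$\omega_t=16\sum_{i\le s:t_i=t}\nm{x_i}^2$, and put
\[
U_s=\sum_{k_1,\dots,k_T}\pi_{k_1}\cdots\pi_{k_T}
\tr\exp\Big(\sum_tb_{k_t}(\omega_t)Q_{z_t}-(\theta+16\nu)\sum_{i\le s}Q_{x_i}\Big).
\]
We have $U_0=d$ and $b_k\ge\theta$, so (i) follows if $U$ is a supermartingale.

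Consider one round, with task $t$ and input $x$. Write $z=z_t$ and
$\omega=\omega_t$ for the values before this round. Fix $k_{t'}$ for $t'\ne t$,
and let $Y$ be the current exponent without the term $b_{k_t}(\omega)Q_z$. For
real $\xi$ and $0\le\tau\le16$ put
\begin{align*}
P&=Q_z+\xi(zx^*+xz^*)+\tau Q_x,\\
Y_k&=Y+b_k(\omega+\tau\nm x^2)P-\tau(\theta+\nu)Q_x,\qquad
F(\xi,\tau)=\sum_k\pi_k\tr e^{Y_k}.
\end{align*}
The contribution to $U$ before the round is $F(0,0)$. If $|\xi|\le1$ and
$\tau=16$, then $P\succeq Q_{z+\xi x}+15Q_x$, so the contribution after the round
is at most $F(\xi_s,16)$. The function $F$ is convex in $\xi$. We claim that
\begin{equation}
\partial_\tau F+\tfrac12\partial_\xi^2F\le0\quad\text{for }2\xi^2\le\tau\le16 .
\label{heat}
\end{equation}

In this region $P-Q_z/2=Q_{z+2\xi x}/2+(\tau-2\xi^2)Q_x\succeq0$. Also
$Y_{k+1}=Y_k+P/\beta_k$ with $\beta_k=2^{k+1}/g$, so Lemma \ref{boost} applies to
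each consecutive pair. Put $f_k=\ip{e^{Y_k}x}{x}$,
$\phi_k=\nm x^2\tr(Pe^{Y_k})$ and
\[
\Xi=\sum_{k\ge0}8^{-k}\beta_kf_k,\qquad\Gamma=\sum_{k\ge1}8^{-k}\phi_k .
\]
The $Y_k$ and their derivatives are bounded uniformly in $k$, so these sums
converge and $F$ can be differentiated termwise. Lemma \ref{boost} (i) gives
$\beta_{k+1}f_{k+1}\le4\beta_kf_k+4\phi_{k+1}$, whence
$\Xi\le\beta_0f_0+\Xi/2+4\Gamma$. As $\beta_0\le4/\mu$, we get
$\Xi\le8(\Gamma+f_0/\mu)$. Lemma \ref{boost} (ii) gives
\[
\tfrac12\partial_\xi^2F\le\sum_k\pi_kb_k^2(12\beta_kf_k+16\phi_{k+1})
\le\theta^2(48\,\Xi+512\,\Gamma).
\]
Moreover $\partial_\tau Y_k=-(1-2^{-k})a\mu^2\nm x^2P+(b_k-\theta-\nu)Q_x$.
Using $b_0=\theta$, $b_k-\theta\le\mu$ and $\beta_k\ge1/\mu$ we find
\[
\partial_\tau F\le\theta^2\,\Xi-\tfrac a2\theta^2(\Gamma+f_0/\mu).
\]
Since $49\cdot8+512<a/2$, the claim (\ref{heat}) follows. In particular
$\partial_\tau F\le0$ in the same region.

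Let $\zeta$ be a Brownian motion, and let $\rho$ be the minimum of $8$ and its
exit time from $(-2,2)$. The exit time has mean $4$, so $|\zeta_\rho|=2$ with
probability at least $1/2$. Thus $\zeta_\rho$ is symmetric with
$\E|\zeta_\rho|\ge1$. Monotonicity in $\tau$, It\^o's formula and convexity in
$\xi$ give
\begin{align*}
F(0,0)&\ge F(0,8)\ge\E F(\zeta_\rho,8+\rho)\ge\E F(\zeta_\rho,16)\\
&\ge\tfrac12\big(F(1,16)+F(-1,16)\big)\ge\E_{s-1}F(\xi_s,16).
\end{align*}
So $U$ is a supermartingale.

For (ii) apply Gram-Schmidt orthogonalization to the inputs as they arrive. This
is predictable and reduces the problem to $H=\R^N$. Let $p=\ln(N(N+1)/\delta)$
and $\sigma^2=\op V\le Nn$. Except with probability $\delta$, the processes $U$
for $\theta=2^{-i}\mu$, $0\le i\le N$, all stay below $e^p$. For each of these
$\theta$ we then have
\begin{equation}
\op M^2\le\sigma^2+cn\theta\sigma^2+p/\theta .
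\label{grid}
\end{equation}
The largest such $\theta$ not exceeding $\sqrt{p/(n\sigma^2)}$ gives
$\op M^2\le\sigma^2+c\sigma\sqrt{np}+cnp$, which implies (ii).
\end{proof}

We turn to Theorem \ref{freedman}. It will follow from the next result, which
says that the term $qI$ in Theorem \ref{tropp}, where $q$ has to exceed $\ln d$,
can essentially be replaced by $I$.

\begin{theorem}
\label{barrier}
Let $Z_1,\dots,Z_N$ be self-adjoint martingale differences, each with range
contained in one of $m$ fixed subspaces of dimension at most $r$. Let
$p\ge r+\ln(2mN)$ and $0<\epsilon\le1/6$, and suppose that (\ref{weak}) holds
with $\sigma_*\le(\epsilon/p)^3/c$. Then, with probability at least $1-e^{-p}$,
\[
\sum_{i\le s}Z_i\preceq(1+6\epsilon)\Big(I+\sum_{i\le s}\E_{i-1}Z_i^2\Big)
\quad\text{for all }s\le N .
\]
\end{theorem}

The proof keeps the spectrum away from a barrier by force, pushing back any
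eigenvalue which comes too close. This can only decrease the resolvent, so the
resolvent remains a supermartingale and stays small on the fixed subspaces. We
do this at about $5p$ closely spaced barriers, and show that the expected total
push at each barrier is at most half of that at the previous one. At the last
barrier it is negligible.\medskip

\begin{proof}
We restrict to the span of the subspaces, which has dimension $d\le mr\le e^p$.
Put
\[
J=\lceil5p\rceil,\qquad\eta=\epsilon/J,\qquad h=3\eta,\qquad q=10p .
\]
The hypothesis gives $\sigma_*\le c_0\eta^3$, where the absolute constant $c_0$
is as small as we wish. Write $\Sigma_s=\E_{s-1}Z_s^2$ and
\[
X_s=Z_s-(1+6\epsilon)\Sigma_s,\qquad
\tilde Z_s=Z_s+(1+4\epsilon)(Z_s^2-\Sigma_s).
\]
Then $\E_{s-1}\tilde Z_s=0$ and $\op{\tilde Z_s}\le2\sigma_*$.

\emph{Step 1: one increment.} Call $A$ admissible if $A\succeq\eta I$ and
$\ip{A^{-1}x}{x}\le(1+\epsilon)\nm x^2$ for every $x$ in each of the $m$
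subspaces. Any operator larger than an admissible one is admissible. Let $A$ be
admissible and $G=A^{-1}$, and drop the index $s$. We show that
\begin{equation}
(A-X)^{-1}\preceq G+G\tilde ZG-\epsilon\,G\Sigma G .
\label{step}
\end{equation}
As $X\preceq\sigma_*I\preceq(\sigma_*/\eta)A$, the operator $A-X$ is positive and
its inverse $G'$ satisfies $G'\preceq(1+\epsilon)G$. Admissibility gives
$ZGZ\preceq(1+\epsilon)Z^2$ and $\Sigma G\Sigma\preceq(\sigma_*^2/\eta)\Sigma$.
Therefore
\[
XG'X\preceq(1+\epsilon)\big((1+\epsilon)ZGZ+4(1+\epsilon^{-1})\Sigma G\Sigma\big)
\preceq(1+4\epsilon)Z^2+\epsilon\Sigma .
\]
Inserting this in the identity $G'=G+GXG+GXG'XG$ proves (\ref{step}). We also
have $ZG^2Z\preceq2\eta^{-1}Z^2$ and
$\E_{s-1}(Z^2-\Sigma)^2\preceq\sigma_*^2\Sigma$. If $A$ is determined by the
past, it follows that
\begin{equation}
\E_{s-1}(G\tilde ZG)^2\preceq5\eta^{-1}G\Sigma G,\qquad
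\op{G\tilde ZG}\le2\sigma_*/\eta^2\le\eta/8 .
\label{var}
\end{equation}

\emph{Step 2: the reflected processes.} For $1\le j\le J$ we maintain operators
$\Delta_j\succeq0$, initially zero, and at time $s$ we set
\[
A_j=\big(1+(j-1)h\big)I-\sum_{i\le s}X_i+\sum_{l=j}^J\Delta_l .
\]
In round $s$ the increment $X_s$ is first subtracted from all the $A_j$, which
leaves them positive. Then, for $j=J,J-1,\dots,1$ in this order, we add
$E_j=(\eta I-A_j)_+$ to $\Delta_j$, and thereby to $A_1,\dots,A_j$. At the end of
every round $A_j\succeq\eta I$ for all $j$. At all stages
\begin{equation}
A_{j-1}+hI=A_j+\Delta_{j-1}.
\label{link}
\end{equation}

\emph{Step 3: the $A_j$ stay admissible.} For each $j$, which we suppress from
the notation, let $G_s$ be $A_j^{-1}$ at the end of round $s$. Define a
martingale $K$ and a process $D$ by
\[
K_s=\sum_{i\le s}G_{i-1}\tilde Z_iG_{i-1},\qquad G_s=G_0+K_s-D_s .
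\]
Let $\mathcal N$ be a union of $1/4$-nets of the unit spheres of the subspaces,
with $|\mathcal N|\le m9^r$. Let $\tau$ be the first $s$ at which
$|\ip{K_sx}{x}|>\epsilon/2$ for some $j$ and some $x\in\mathcal N$. We stop all
processes at $\tau$. For $s<\tau$ the compression of $K_s$ to each subspace has
norm at most $\epsilon$. Since $G_0\preceq I$, induction with (\ref{step}) shows
that the $A_j$ are admissible at all times $s<\tau$, and that
\[
D_s-D_{s-1}\succeq\epsilon\,G_{s-1}\Sigma_sG_{s-1}\quad\text{for }s\le\tau .
\]
Fix $x\in\mathcal N$ and let $u_s=G_sx$. For $s<\tau$ we have
\begin{equation}
\nm{u_s}^2\le2/\eta,\qquad
\epsilon\sum_{i\le s}\ip{\Sigma_iu_{i-1}}{u_{i-1}}\le\ip{D_sx}{x}\le2 .
\label{apriori}
\end{equation}

We want to bound the variance of $\ip{K_sx}{x}$ by means of (\ref{weak}), which
concerns only vectors that do not change with time. So we first show that $u_s$
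moves little. Apply Theorem \ref{tropp} to $\epsilon\eta K/10$ and use
(\ref{var}). Except with probability $de^{-q}$ we get
$K_s\preceq D_s/2+10q(\epsilon\eta)^{-1}I$ for all $s$. As $D_s\preceq I+K_s$ and
$q/\epsilon\le2/\eta$, this implies $\op{D_s}\le c\eta^{-2}$.

Let $\Lambda=\lceil\log_2N\rceil$. For $0\le l<\Lambda$ divide time into
consecutive blocks of length $2^l$, and write $u[b]$, $K[b]$, $D[b]$ for the
increments over a block $b$. Sums over $b$ will run over the blocks completed
before $\tau$. As $D$ is increasing,
\[
\sum_b\nm{D[b]x}^2\le c\eta^{-2}\sum_b\ip{D[b]x}{x}\le c\eta^{-2}.
\]
For $K$, place the increments $(K_s-K_{s-1})x$ of different blocks in orthogonal
copies of $\R^d$. This gives a martingale in $\R^{dN}$ whose predictable variance
before $\tau$ is at most $v=10/(\epsilon\eta)$, by (\ref{var}) and
(\ref{apriori}). Lemma \ref{vector} shows that
$\sum_b\nm{K[b]x}^2\le4vq\le c\eta^{-2}$, except with probability
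$(dN+1)e^{-q}$. Outside these exceptional events we therefore have, for every
$l$,
\begin{equation}
\sum_b\nm{u[b]}^2\le c\eta^{-2}.
\label{variation}
\end{equation}

For adapted sequences $y,y'$ of vectors write
\[
[y,y']^2=\sum_{s\le\min\{\tau,N\}}\E_{s-1}\ip{Z_sy_{s-1}}{y'_{s-1}}^2 .
\]
For $0\le s<N$ let $u^l_s=u_{2^l\lfloor s/2^l\rfloor}$, so that $u^0=u$ and
$u^\Lambda$ is the constant $u_0$. As $Z_s$ is self-adjoint, telescoping and the
triangle inequality give
\[
[u,u]\le[u^\Lambda,u^\Lambda]+\sum_{l<\Lambda}[u^l+u^{l+1},u^l-u^{l+1}] .
\]
Both sequences in the $l$-th term are constant on each interval
$k2^l\le s<(k+1)2^l$. There $u^l-u^{l+1}$ is zero if $k$ is even, and is the
increment of $u$ over the block ending at $k2^l$ if $k$ is odd. Apply
(\ref{weak}) on each interval separately, and then use (\ref{apriori}) and
(\ref{variation}). The $l$-th term is at most $c\sigma_*\eta^{-3/2}$, so
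$[u,u]\le c\sigma_*p\eta^{-3/2}$.

The other part of $\tilde Z_s$ contributes to the variance at most a constant
times
\[
\sum_{s\le\min\{\tau,N\}}\E_{s-1}\nm{Z_su_{s-1}}^4
\le\frac{2\sigma_*^2}{\eta}\Big(\frac2\epsilon+\frac{2\sigma_*^2}{\eta}\Big)
\le c\sigma_*^2\eta^{-2},
\]
where the second term in parentheses accounts for $s=\tau$. The predictable
variance of $\ip{K_sx}{x}$, up to and including time $\tau$, is thus at most
\[
c\sigma_*^2p^2\eta^{-3}\le c\,c_0^2\,\epsilon^3/p\le\epsilon^2/(16q).
\]
Its increments are at most $\eta/8\le\epsilon/(4q)$. By Lemma \ref{vector},
except with a further probability $2e^{-q}$, we get $|\ip{K_sx}{x}|\le\epsilon/2$
up to and including time $\tau$.

Summed over $j$, $x$ and $l$, the exceptional probabilities amount to at most
$e^{8p-q}\le e^{-p}/2$. Outside these events the definition of $\tau$ excludes
$\tau\le N$.

\emph{Step 4: the reflections decay geometrically.} Put $\Phi_1=\tr A_1^{-1}$.
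For $j\ge2$ put, using (\ref{link}),
\[
\Phi_j=\ln\det(A_{j-1}+hI)-\ln\det A_j
=\int_0^1\tr\big(\Delta_{j-1}(A_j+t\Delta_{j-1})^{-1}\big)\,dt\ \ge0 .
\]
We claim that
\[
U=\sum_{j=1}^J2^{j-1}\Phi_j+\frac{2^J}{h}\tr\Delta_J,
\]
stopped at $\tau$, is a supermartingale. Before $\tau$ every
$A_j+t\Delta_{j-1}$ is admissible. Subtracting $X_s$ does not change the
$\Delta_j$, so by (\ref{step}) it does not increase any $\Phi_j$ in conditional
expectation.

It remains to see that no reflection increases $U$. Add $tE_j$ to $\Delta_j$ and
let $t$ run from $0$ to $1$. The $\Phi_i$ with $i>j+1$ do not change. The
function $\Phi_1$ does not increase, and for $2\le i\le j$
\[
\frac{d\Phi_i}{dt}=\tr\big(E_j((A_{i-1}+hI)^{-1}-A_i^{-1})\big)\le0
\]
by (\ref{link}). Along the path $A_j$ commutes with $E_j$ and is at most $\eta$ on
the range of $E_j$. Hence $d\Phi_j/dt\le(h^{-1}-\eta^{-1})\tr E_j$ if $j\ge2$,
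and $d\Phi_j/dt\le-\eta^{-2}\tr E_j$ if $j=1$. In both cases
\[
\frac{d\Phi_j}{dt}\le-\frac2h\tr E_j .
\]
If $j<J$, then $d\Phi_{j+1}/dt=\tr(E_j(A_j+hI)^{-1})\le h^{-1}\tr E_j$. If $j=J$,
then $h^{-1}\tr\Delta_J$ grows at the rate $h^{-1}\tr E_j$. In either case the
increasing term has twice the weight of $\Phi_j$ in $U$, so $dU/dt\le0$. This
proves the claim.

As $U_0=d$, the process stays below $2^J$ except with probability
$d2^{-J}\le e^{-p}/2$. Outside this event and those of Step 3 we have
$\Delta_J\preceq hI$ and $A_J\succeq0$ at all times. This gives
$\sum_{i\le s}X_i\preceq(1+Jh)I=(1+3\epsilon)I$, which implies the conclusion.
\end{proof}

For a fixed positive $K$ the theorem can be applied to $K^{1/2}Z_sK^{1/2}$,
provided that $\op K\sigma_*$ is small enough. This gives
$\sum_sZ_s\preceq(1+6\epsilon)(K^{-1}+\sum_s\E_{s-1}Z_sKZ_s)$. The operator in
parentheses is the one in Lehner's formula \cite{Lehner} for the spectral edge of
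a free semicircular model.\medskip

\begin{proof}[Proof of Theorem \ref{freedman}]
The dilations of the $Z_s$ satisfy (\ref{weak}) with the same $\sigma_*$, and
their ranges lie in $m$ fixed subspaces of dimension at most $2r$. Let
$p=2r+\ln(2mN/\delta)$ and $\lambda=c(p/\epsilon)^3\sigma_*$. Apply Theorem
\ref{barrier}, with $\epsilon/6$, to $\theta$ times the dilations, for
$1/\theta=\lambda,2\lambda,\dots,N\lambda$. All these conclusions hold except
with probability $Ne^{-p}\le\delta$.

Let $M=\sum_sZ_s$ and let $v,u$ be its top left and right singular vectors.
Testing on $(\alpha v,u/\alpha)$ and optimizing in $\alpha$ gives
\[
\frac{\op M^2}{(1+\epsilon)^2}
\le\frac{(1+\theta^2\sigma_1^2)(1+\theta^2\sigma_2^2)}{\theta^2}
=(\sigma_1+\sigma_2)^2+(\theta^{-1}-\theta\sigma_1\sigma_2)^2 .
\]
As $\sqrt{\sigma_1\sigma_2}\le\sqrt N\sigma_*\le N\lambda$, one of our values
satisfies $0\le\theta^{-1}-\sqrt{\sigma_1\sigma_2}\le\lambda$. For this value
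$0\le\theta^{-1}-\theta\sigma_1\sigma_2\le2\lambda$, and the theorem follows.
\end{proof}

\textbf{Example 1: the fixed family is needed.} Let $d=16^k$ and $H_0=\R^d$. For
$j<k$, given a subspace $H_j$ of dimension $d_j=4^{-j}d$, choose an orthonormal
basis of it. In this basis reveal, entry by entry, a symmetric matrix $S_j$ with
independent entries $\pm d_j^{-1/2}$. Let $H_{j+1}$ be spanned by the top quarter
of the eigenvectors of $S_j$.

The martingale $M=\sum_jS_j$ has at most $d^2$ increments, each of rank at most
two. It has $\sigma_1=\sigma_2=\sqrt k$, and (\ref{weak}) holds with
$\sigma_*=d^{-1/4}$. The least eigenvalue of $S_j$ on $H_{j+1}$ lies in $[-2,2]$,
because $\tr S_j^2=d_j$. By the semicircle law it exceeds $1/2$ with probability
tending to one. A unit vector in $H_k$ belongs to every $H_{j+1}$, so
$\E\op M\ge k/3$ for large $k$. This is of order $\sigma_1\sqrt{\ln d}$.\medskip

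\textbf{Example 2: adaptivity enlarges the error term.} We build a symmetric
$d\times d$ matrix $M$ in the standard basis. Each entry is either left at zero
or revealed as a normalized sum of $\lceil\ln d\rceil$ signs, so that
$\sigma_*=\sqrt2$ is allowed. Let $k=\lfloor\log_2\ln d\rfloor$ and
$a=c_1\sqrt{(\ln d)/k}$ for a small constant $c_1$.

At stage $j$ we have disjoint sets of $2^j$ indices whose normalized indicators
$u$ satisfy $\ip{Mu}{u}\ge ja$. We start with singletons. To pass to the next
stage, pair the sets and reveal all entries between the two sets of each pair.
Keep their union if $\ip{Mu}{u'}\ge a$. For different pairs this happens
independently, with probability at least $e^{-ca^2}$. By Chernoff's bound, with
high probability at least $d\,(e^{-ca^2}/5)^k\ge\sqrt d$ sets reach stage $k$.
Then $\op M\ge ka$, which is of order $\sqrt{\ln d\,\ln\ln d}$, while
$\sigma_1^2=\sigma_2^2\le2^k\le\ln d$. So the bound
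$c(\sigma_1+\sigma_*\sqrt{\ln d})$ of \cite{BvH} fails for adaptive patterns.

\section{Proof of Theorem \protect\ref{main}}

Fix a sequence of tasks and inputs. For signs $\xi_1,\dots,\xi_N$ let
$M=\sum_s\xi_se_{t_s}x_s^*$, so that $V=\sum_sQ_{x_s}=nT\hat C$. The following
lemma is the conversion of \cite{RS,FRS} in the form we need.

\begin{lemma}
\label{convert}
Suppose that $\op M\le R$ for all signs, with $R$ known in advance. Let $U$ be a
nonnegative supermartingale under uniformly random signs, with $U_0\le1/N$ and
with $U_N\ge1$ whenever $\op M>\gamma$. Suppose that $U_s$ can be computed from
$(t_i,x_i,\xi_i)_{i\le s}$. Then there is a learner, which evaluates $U$ twice per
round, with
\[
\Reg\le\frac{LB}{n\sqrt T}\Big(\gamma+\frac RN\Big).
\]
The number $\gamma$ may depend on the whole sequence of tasks and inputs.
\end{lemma}

\begin{proof}
Let $\rho=B\sqrt T$. The learner generates the signs itself. In round $s$ it
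computes the two values $U_s^\pm$ for $\xi_s=\pm1$ and predicts
$\hat y_s=\rho R(U_s^+-U_s^-)/2$. After seeing $\ell_s$ it draws $\xi_s$ with mean
$-\ell_s'(\hat y_s)/L$, where $\ell_s'$ is a subgradient.

Since $(U_s^++U_s^-)/2\le U_{s-1}$, we have
$\xi_s\hat y_s\ge\rho R(U_s-U_{s-1})$ for both values of $\xi_s$. For
$\nm W_1\le\rho$, convexity and the duality of the trace and operator norms give
\begin{align*}
\E\sum_s\big(\ell_s(\hat y_s)-\ell_s(\ip{w_{t_s}}{x_s})\big)
&\le L\,\E\sum_s\xi_s\big(\ip{w_{t_s}}{x_s}-\hat y_s\big)\\
&\le L\rho\,\E\big(\op M-RU_N+RU_0\big).
\end{align*}
For all signs $\op M-RU_N\le\gamma$. Divide by $nT$.
\end{proof}

The supermartingales of Section 4 make no reference to future tasks or inputs.
Their certificates with $\delta=1/N$ therefore satisfy the hypotheses of the
lemma.

For the first bound in (i) take the certificate of Theorem \ref{rows} (ii), with
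$R=N\sqrt n$ and
\[
\gamma=\sqrt{nT\op{\hat C}}+c\sqrt{n\ln(2N)} .
\]

That certificate involves a sum over $k_1,\dots,k_T$. For the polynomial time
bound we use a cruder one. Reduce to $H=\R^N$ as before, and let $q=c\ln(2N)$ and
$n_1=4nq$. Except with probability $1/(2N)$ every row $z$ of every partial sum of
$M$ has $\nm z^2\le n_1$. This is trivial for $n\le q$, and follows from Lemma
\ref{vector} otherwise.

For $\theta\le1/(4n_1)$ put $b_i=\theta-2\theta^2i$. If round $s$ is the $i$-th of
its task, with previous row $z$ and input $x$, let $X_s=b_i\xi_s(zx^*+xz^*)$, or
$X_s=0$ if $\nm z^2>n_1$. Then $\op{X_s}\le1$ and
$X_s^2\preceq2\theta^2(Q_z+n_1Q_x)$. When $\nm z^2\le n_1$,
\[
b_iQ_{z+\xi_sx}-b_{i-1}Q_z=X_s+b_iQ_x-2\theta^2Q_z
\preceq X_s-\E_{s-1}X_s^2+(\theta+2n_1\theta^2)Q_x .
\]
Summing over $s$ and using Theorem \ref{tropp} gives
$b_nM^*M\preceq(\theta+2n_1\theta^2)V+qI$, except with a further probability
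$Ne^{-q}$. As $\theta/b_n\le1+4n\theta$, this is (\ref{grid}) with $n_1$ and $2q$
in place of $n$ and $p$. The same dyadic choice of $\theta$ gives
$\gamma=\sqrt{\op V}+c\sqrt n\ln(2N)$. The certificate is a sum of polynomially
many trace exponentials, which completes the proof of (i).

For (ii) apply Theorem \ref{freedman} to $Z_s=\xi_se_{t_s}x_s^*$. These are
multiples of $mT$ fixed maps of rank one. We have $\sigma_1^2=nT\op{\hat C}$ and
$\sigma_2^2\le n$. For unit vectors $u\in H$ and $v\in\R^T$,
\[
\sum_s\ip{Z_su}{v}^2=n\sum_tv_t^2\ip{\hat C_tu}{u}\le n\kappa,
\]
so (\ref{weak}) holds with $\sigma_*=\sqrt{n\kappa}$. Lemma \ref{convert} with
$R=N\sigma_*$ gives the stated bound. The subspaces in Theorem \ref{barrier} now
have dimension at most two, so the nets have polynomial size. The certificate
consists of polynomially many trace exponentials, resolvent traces and
log-determinants of matrices of polynomial size. This proves (ii).\medskip

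Finally we verify Remark \ref{optimal}. Take the losses $\ell_s(y)=-L\xi_sy$ with
independent uniform signs. Every learner has expected loss zero, so the mean of
$\Reg$ over the signs is $LB\,\E\op M/(n\sqrt T)$.

Let $u$ be a top unit eigenvector of $V$ and $\sigma^2=\op V>0$. The coordinates
of $Mu$ are independent Rademacher sums, with variances $a_t\le n$ which add up to
$\sigma^2$. Hence $\nm{Mu}^2$ has mean $\sigma^2$ and variance at most
$2\sum_ta_t^2\le2n\sigma^2$, and
\[
\E\op M\ge\sigma-\frac{\E\big|\nm{Mu}^2-\sigma^2\big|}{\sigma}\ge\sigma-\sqrt{2n} .
\]
This is the first assertion. For the second let task $t$ always receive the
$t$-th vector of an orthonormal system. Then $\op{\hat C}=1/T$, and $\op M$ is the
largest modulus of $T$ independent sums of $n$ signs. For $n\ge\ln T$ its
expectation is at least $\sqrt{n\ln T}/c$. Some sequence of losses therefore
forces $\Reg\ge LB\sqrt{\ln T/(nT)}/c$, while the leading term of (i) is only
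$LB/\sqrt{nT}$.

\begin{thebibliography}{99}

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix
concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.

\bibitem{BvH} A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the
norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan
sparsifiers. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BrvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix
concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.

\bibitem{CCG} G. Cavallanti, N. Cesa-Bianchi and C. Gentile. Linear algorithms
for online multitask classification. \emph{J. Mach. Learn. Res.} 11, 2010.

\bibitem{CS} N. Cesa-Bianchi and O. Shamir. Efficient online learning via
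randomized rounding. \emph{NIPS}, 2011.

\bibitem{FRS} D. J. Foster, A. Rakhlin and K. Sridharan. Online learning:
sufficient statistics and the Burkholder method. \emph{COLT}, 2018.

\bibitem{HKS} E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms
for online matrix prediction. \emph{COLT}, 2012.

\bibitem{KST} S. M. Kakade, S. Shalev-Shwartz and A. Tewari. Regularization
techniques for learning with matrices. \emph{J. Mach. Learn. Res.} 13, 2012.

\bibitem{Lehner} F. Lehner. Computing norms of free operators with matrix
coefficients. \emph{Amer. J. Math.} 121, 1999.

\bibitem{MP} A. Maurer and M. Pontil. Excess risk bounds for multitask learning
with trace norm regularization. arXiv, December 2012; \emph{COLT}, 2013.

\bibitem{Meller} R. Meller. Two-sided estimates for the spectral norm of matrices
with independent entries. arXiv:2612.28522, 2026.

\bibitem{Oliveira} R. I. Oliveira. Concentration of the adjacency matrix and of
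the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

\bibitem{RS} A. Rakhlin and K. Sridharan. On equivalence of martingale tail
bounds and deterministic regret inequalities. \emph{COLT}, 2017.

\bibitem{SW} B. Simon and T. Wolff. Singular continuous spectrum under rank one
perturbations and localization for random Hamiltonians. \emph{Comm. Pure Appl.
Math.} 39, 1986.

\bibitem{vSW} P. von Soosten and S. Warzel. Random characteristics for Wigner
matrices. \emph{Electron. Commun. Probab.} 24, 2019.

\bibitem{Tropp11} J. A. Tropp. Freedman's inequality for matrix martingales.
\emph{Electron. Commun. Probab.} 16, 2011.

\bibitem{Tropp26} J. A. Tropp. Comparison theorems for the extreme eigenvalues of
a random symmetric matrix. arXiv:2603.04365, 2026.

\end{thebibliography}

\end{document}
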